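# Asymptotic normality of the least trimmed squares estimator in proportional dimension under non-Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least trimmed squares (LTS) estimator fits the best $h$ of $n$ observations. Its published normal limits, including that of Zuo (2022), keep the number $p$ of parameters fixed. This article establishes asymptotic normality when $h/n\to\alpha$ and $p/n\to\kappa$, for every $0<\kappa<\alpha$. The upper limit is sharp.

The carriers are affine images of independent variables, which need not be Gaussian or identically distributed. The errors may be as heavy-tailed as Cauchy errors. The standardized slopes are asymptotically normal. For symmetric carriers so is every linear contrast, including the intercept. The scale in these limits converges to a design-free constant for all $\kappa$ under normal errors, and for small $\kappa$ under general smooth errors. In every case it can be removed by studentization. The main tool is a replacement principle that compares profiled LTS objectives, which are of order $n$, to precision $o(1)$.

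**AMS 2000 Classification:** Primary 62J05, 62E20; Secondary 62F35, 82B44.

**Key words and phrases:** trimmed squares of residuals, proportional dimension, universality, asymptotic normality.

**Running title:** Normality of the LTS in proportional dimension.

## 1 Introduction

Consider $n$ i.i.d. observations from the linear model
$$y_i=w_i^\top\beta_0+e_i,\qquad w_i=(1,x_i^\top)^\top\in\mathbb R^p .$$
Let $X$ be the matrix with rows $w_i^\top$. The LTS estimator of Rousseeuw (1984) is
$$\widehat\beta_{lts}=\arg\min_{\beta}T(\mathbf y-X\beta),\qquad T(r)=\min_{|I|=h}\sum_{i\in I}r_i^2 .$$

For fixed $p$, its asymptotics were studied by Rousseeuw and Leroy (1987), Hössjer (1994), Čížek (2004) and Víšek (2006). Suppose that $h/n\to\alpha$ and that the errors are independent of the carriers, with a symmetric unimodal density $f$. Let $P(|e|\le q_\alpha)=\alpha$ and $M=E(ww^\top)$. The classical limit of $\sqrt n(\widehat\beta_{lts}-\beta_0)$ is $N(0,v_0M^{-1})$, where
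$$v_0=\omega/\Lambda^2,\qquad \omega=E[e^2;|e|\le q_\alpha],\qquad \Lambda=\alpha-2q_\alpha f(q_\alpha).\tag{1}$$
Zuo (2022, Theorem 3.2) approaches the normal limit through a population objective function and empirical processes, again for fixed $p$.

When $p$ is proportional to $n$, the estimator is inconsistent in norm, and an expansion around $\beta_0$ is unavailable. For convex losses this regime was treated by El Karoui et al. (2013), Donoho and Montanari (2016), and Lei, Bickel and El Karoui (2018). Less is known without convexity.

- Vilucchio et al. (2025) handle Gaussian designs and weakly convex losses. The loss $\min(r^2,c)$ behind the LTS is not weakly convex.
- Liu, Adhikari and Pandit (2026) allow discontinuous proximal maps, and describe the iterates of a message passing algorithm.
- Montanari and Zhou (2026) state a replica conjecture for the global optimum. OpenAI (2026) proved a variational formula for the free energy of the Gaussian spherical perceptron; see also Chen and Mourrat (2026).
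- Montanari and Saeed (2022) prove universality of the optimal value of non-convex risks over suitable parameter sets.

Formulas for an optimal value have errors of size $o(n)$. A given coefficient moves on the scale $n^{-1/2}$, which changes the profiled objective by only $O(1)$. For Gaussian carriers, rotation invariance bridges this gap for the slopes. It does not do so for other carriers, or for the intercept.

The contributions of this article are:

(a) asymptotic normality of the global LTS minimizer for non-Gaussian designs and every $\kappa\in(0,\alpha)$ (Theorem 3.2);

(b) root-$n$ consistency of the individual coefficients, with sub-Gaussian tails (Lemma 3.3);

(c) conditions under which the asymptotic variance is a design-free constant, which tends to $v_0$ as $\kappa\to0$ (Theorems 2.1 and 3.1);

(d) confidence intervals that need no knowledge of the error law (Theorem 4.1).

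Section 2 studies the objective function in the empirical and population settings. Section 3 treats consistency and asymptotic normality, and Section 4 treats inference. Section 5 contains concluding remarks. The proofs are in the Appendix.

## 2 Definition and properties of the LTS

### 2.1 Definition

The standing assumptions are the following.

**(A0)** $h/n\to\alpha$ and $p/n\to\kappa$, where $0<\kappa<\alpha<1$.

**(A1)** $x=\mu+Az$ with $A$ invertible. The variables $z_1,\dots,z_{p-1}$ are independent, with mean 0 and variance 1. For a constant $C_1$, they satisfy $E\exp(z_j^2/C_1)\le2$ and have densities bounded by $C_1$. Their laws may depend on $j$ and $n$.

**(A2)** $e$ is independent of $x$ and has a fixed positive, even, $C^2$ density $f$. Moreover $f'<0$ on $(0,\infty)$ and $(\log f)''$ is bounded.

The normal, logistic, Student and Cauchy laws satisfy (A2), as do finite scale mixtures of centered normal laws. The next assumption is used only where it is mentioned.

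**(A3)** Every $z_j$ is symmetric about 0.

Define the standardized error $\Delta=(\Delta_0,\dots,\Delta_{p-1})^\top$ by
$$w^\top(\widehat\beta_{lts}-\beta_0)=\Delta_0+\sum_{j\ge1}z_j\Delta_j .$$
Then $|\Delta|^2=(\widehat\beta_{lts}-\beta_0)^\top M(\widehat\beta_{lts}-\beta_0)$. By regression and affine equivariance, all lemmas and proofs take $\mu=0$, $A=I$ and $\beta_0=0$. Thus $\Delta$ minimizes $T(\mathbf e-X\beta)$.

"W.h.p." means with probability tending to one. The letter $C$ denotes constants that depend neither on $n$ nor on coordinate indices. The variable $Z$ and the entries of the matrix $\Gamma$ are standard normal and independent of everything else. For a random variable $\xi$, the vector $\boldsymbol\xi$ consists of $n$ independent copies, independent of the design. Finally, $\rho_c(y)=\min(y^2,c)$.

### 2.2 Properties in the empirical case

The function $\sqrt T$ is 1-Lipschitz. The truncated objective $T_K(r)=\min_{|I|=h}\sum_{i\in I}\rho_K(r_i)$ has the following property.

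**(P)** In each coordinate the function is $2\sqrt K$-Lipschitz and has oscillation at most $K$. It becomes concave when $|r|^2$ is subtracted.

**Lemma 2.1** Assume (A0)–(A2).

(i) There are $c_0,C_0>0$ such that, w.h.p., $\|X\|^2\le C_0n$ and $T(X\beta)\ge c_0n|\beta|^2$ for all $\beta$.

(ii) Given $\xi$ and $R$, the following holds w.h.p. for every large fixed $K$. For all $|\beta|\le2R$, the $h$th smallest squared entry of $\boldsymbol\xi-X\beta$ is at most $K$. In particular $T_K=T$ at these vectors.

(iii) For large $n$ the LTS exists and is unique almost surely. There is a constant $R$ such that $|\Delta|\le R$ w.h.p.

**Proof:** See the Appendix. $\square$

### 2.3 Properties in the population case

The population objective must now account for overfitting. Let $\mathscr X$ be the class of positive, nondecreasing, concave functions on $[0,\infty)$ with finitely many linear pieces. For $c\ge0$ and $\chi\in\mathscr X$, let $U=U_{c,\chi}$ solve
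$$U_\tau=\tfrac12U_{yy}-\tfrac12\chi'(\tau)U_y^2,\qquad U(0,y)=\min\Big\{\frac{y^2}{1+2\chi(0)},\,c\Big\}.\tag{2}$$
Explicitly, on a piece where $\chi'=m$,
$$U(\tau+t,y)=-m^{-1}\log E\exp\{-mU(\tau,y+\sqrt tZ)\},$$
which is read as $EU(\tau,y+\sqrt tZ)$ if $m=0$. For a random variable $\xi$ and $s\ge0$, put
$$\mathcal P_\xi(s;c,\chi)=EU_{c,\chi}(s,\xi)-(1-\alpha)c-\frac\kappa2\int_0^s\frac{d\tau}{\chi(\tau)},\qquad \Psi_\xi(s)=\sup_{c,\chi}\mathcal P_\xi(s;c,\chi).\tag{3}$$

**Lemma 2.2** Assume (A0), and let $\Gamma$ be $n\times N$ with $N/n\to\kappa$. For every $\xi$ and $s\ge0$,
$$n^{-1}\min_{|u|^2=s}T(\boldsymbol\xi-\Gamma u)\to\Psi_\xi(s)\quad\text{in probability.}$$

**Proof:** This Gaussian input is a trimmed, zero temperature version of the perceptron formula. See the Appendix. $\square$

Write $\Psi_*=\inf_s\Psi_e(s)$ and $\mathcal S=\{s:\Psi_e(s)=\Psi_*\}$.

**Lemma 2.3** Assume (A0) and (A2).

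(i) $|\Psi_\xi(s)^{1/2}-\Psi_{\xi'}(s')^{1/2}|\le\|\xi-\xi'\|_{L^2}+2|\sqrt s-\sqrt{s'}|$.

(ii) $\Psi_*>0$, and $\mathcal S$ is a nonempty compact subset of $(0,\infty)$.

(iii) There is $c_1>0$ such that, for all $s$ and all $\xi$ independent of $e$,
$$\Psi_{e-\xi}(s)\ge\max\{\Psi_e(s),\ \Psi_*+c_1E\rho_1(\xi)\}.$$

**Proof:** See the Appendix. $\square$

Part (iii) takes the place of Fisher consistency. A large error in one coefficient acts as added noise, and added noise raises the objective.

**Theorem 2.1** Assume (A0) and (A2).

(i) If $e$ is normal, then $\mathcal S$ is a single point for every $\kappa\in(0,\alpha)$.

(ii) As $\kappa\to0$, $\sup_{s\in\mathcal S}|s/\kappa-v_0|\to0$.

(iii) If $f\in C^4$ and $f^{(4)}$ is integrable, there is $\kappa_0=\kappa_0(\alpha,f)>0$ such that $\mathcal S$ is a single point for $\kappa<\kappa_0$.

**Proof:** Uniqueness comes from varying $s$ and the scale of $\chi$ together. See the Appendix. $\square$

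## 3 Asymptotic properties

Assumptions (A0)–(A2) are in force throughout this section.

### 3.1 Consistency

**Theorem 3.1** In probability,
$$n^{-1}T(\mathbf y-X\widehat\beta_{lts})\to\Psi_*,\qquad \operatorname{dist}(|\Delta|^2,\mathcal S)\to0,\qquad \max_{0\le j<p}|\Delta_j|\to0 .$$

The theorem rests on the following comparison with Gaussian designs.

**Lemma 3.1** Let $\xi$ be any random variable.

(i) For each $s$, $n^{-1}\min_\beta T(\boldsymbol\xi-X\beta)\le\Psi_\xi(s)+o_P(1)$.

(ii) Given $R,\varepsilon>0$, there is $k\ge1$ such that, w.h.p., for all $|\beta|\le R$,
$$n^{-1}T(\boldsymbol\xi-X\beta)\ge\Psi_{\xi-w_J^\top\beta_J}(|\beta_{J^c}|^2)-\varepsilon .$$
Here $J$ consists of the index 0 and the indices of the $k$ slopes of largest modulus, and $w$ is a new carrier independent of $\xi$.

**Proof:** Both results are proved in the Appendix. $\square$

### 3.2 Root-n consistency and asymptotic normality

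Call the indices $j\ge1$ *free*. Under (A3), call $j=0$ free as well, and multiply the rows of $(X,\mathbf e)$ by independent random signs. This leaves the objective unchanged. It makes the intercept column a Rademacher column that is independent of the other columns and of the errors.

In both cases, for a set $J$ of free indices, the block $X_J$ has independent standardized entries, and $X_J$, $X_{J^c}$ and $\mathbf e$ are independent. Define the profiled objective
$$G_J(r)=\min_{|\gamma|\le R}T_K(r-X_{J^c}\gamma),$$
with $R$ from Lemma 2.1(iii) and $K$ a large constant. It inherits property (P).

**Lemma 3.2** Let $J$ consist of $k$ free indices, let $G=G_J$, and let $\Gamma$ be $n\times k$. Put
$$D(b)=G(\mathbf e-X_Jb)-G(\mathbf e),\qquad \widetilde D(b)=G(\mathbf e-\Gamma b)-G(\mathbf e).$$

(i) If $\Phi:\mathbb R^m\to\mathbb R$ has three bounded continuous derivatives, then
$$\big|E\Phi(D(b_1),\dots,D(b_m))-E\Phi(\widetilde D(b_1),\dots,\widetilde D(b_m))\big|\le C_{\Phi,k}\,n\max_l|b_l|^3 .$$

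(ii) If $0<\theta\le1$, then $Ee^{-\theta D(b)}\le e^{C_k\theta n|b|^3}Ee^{-\theta\widetilde D(b)}$.

**Proof:** The error density supplies the smoothness that $G$ lacks. See the Appendix. $\square$

Part (ii) leads to root-$n$ consistency, and part (i) to spherical symmetry.

**Lemma 3.3** There are events $\mathcal H_n$ with $P(\mathcal H_n)\to1$ such that, for every free $j$ and every $x>0$,
$$P(\mathcal H_n,\ \sqrt n|\Delta_j|>x)\le Ce^{-x^2/C}.$$
In particular, the maximum of $|\Delta_j|$ over the free indices is $O_P(\sqrt{\log n/n})$.

**Lemma 3.4** Fix $k$. Let $J=J_n$ be a list of $k$ distinct free indices, possibly random but independent of the data. Suppose that $\sqrt n\Delta_J$ converges in law to $\hat t$ along a subsequence. Then the law of $\hat t/|\hat t|$, with $0/0=0$, is rotation invariant.

**Proof:** See the Appendix for both lemmas. $\square$

**Theorem 3.2** Assume (A0)–(A2), and put $v_n=(n/p)|\Delta|^2$. Then $\operatorname{dist}(v_n,\mathcal S/\kappa)\to0$ in probability, and the following statements hold.

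(i) For fixed $k$ and any distinct $j_1,\dots,j_k\ge1$, which may depend on $n$,
$$\sqrt{n/v_n}\,(\Delta_{j_1},\dots,\Delta_{j_k})\xrightarrow{d}N(0,I_k).$$

(ii) Under (A3), for every deterministic sequence of nonzero vectors $a=a_n\in\mathbb R^p$,
$$\frac{\sqrt n\;a^\top(\widehat\beta_{lts}-\beta_0)}{\sqrt{v_n\,a^\top M^{-1}a}}\xrightarrow{d}N(0,1).$$

(iii) Suppose that $e$ is normal, or that the conditions of Theorem 2.1(iii) hold with $\kappa<\kappa_0$. Then $v_n$ may be replaced in (i) and (ii) by the constant
$$v=\kappa^{-1}\arg\min_s\Psi_e(s).$$
This constant depends only on $(\alpha,\kappa,f)$, and $v\to v_0$ as $\kappa\to0$.

**Proof:** Lemma 3.4 is applied to the given coordinates together with many randomly chosen ones. See the Appendix. $\square$

**Remarks 3.1**

**(a)** The theorem cannot extend to $\kappa>\alpha$. When $p>h$, any $h$ observations can be fitted exactly and the set of minimizers is unbounded.

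**(b)** The fixed-$p$ variance can be seriously wrong here. Let $e\sim N(0,1)$. Given $X$, the least squares estimator $\widehat\beta_{ls}$ is independent of $\widehat\beta_{lts}-\widehat\beta_{ls}$, which is a function of the least squares residuals. Hence $|\Delta|^2\ge|\widehat\beta_{ls}|^2-o_P(1)$. Taking Gaussian carriers gives $v\ge1/(1-\kappa)$. For $\alpha=0.9$ and $\kappa=0.8$ this gives $v\ge5$, whereas $v_0\approx1.78$.

**(c)** The Hessian in Zuo (2022) omits the contribution of the trimming boundary, so its Theorem 4.2 has $\alpha$ where (1) has $\Lambda$. For $\alpha=0.9$ and standard normal errors, that formula gives about $0.69$. This is below the least squares variance, which the independence in (b) rules out. Theorem 2.1(ii) recovers (1).

## 4 Inference procedures

The scale $v_n$ is not observed. Since (A1) lets the columns have different laws, it can be estimated from artificial carriers.

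Fix $m\ge1$. Append to each observation $m$ simulated independent $N(0,1)$ carriers, whose true coefficients are zero. Let $(\widetilde\beta,\widetilde\gamma)\in\mathbb R^p\times\mathbb R^m$ be the LTS in the enlarged model, and put
$$\widehat{\rm se}^{\,2}=(n-p)\,a^\top(X^\top X)^{-1}a\;|\widetilde\gamma|^2/m .$$

**Theorem 4.1** Under (A0)–(A3), for every deterministic sequence $a\ne0$, the ratio $a^\top(\widetilde\beta-\beta_0)/\widehat{\rm se}$ converges in law to Student's $t_m$.

**Proof:** See the Appendix. $\square$

**Approximate $100(1-\gamma)\%$ confidence interval.** The interval $a^\top\widetilde\beta\pm t_{m,1-\gamma/2}\,\widehat{\rm se}$ has asymptotic coverage $1-\gamma$ for $a^\top\beta_0$. It requires neither the evaluation of (3) nor uniqueness of the minimizer of $\Psi_e$.

## 5 Concluding remarks

The normal limit of the LTS persists for all $p/n\to\kappa\in(0,\alpha)$, with a modified variance. The argument works on three scales. The variational formula excludes coefficient errors of order one. An exponential comparison reduces them to order $n^{-1/2}$. At that scale, any fixed number of columns can be replaced by Gaussian ones.

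The distributional assumptions are stronger than those needed for fixed $p$, and the results concern the exact global minimizer. Two questions are left open. One is whether (A3) can be dropped in Theorem 3.2(ii). The other is whether $\mathcal S$ is a single point for non-normal errors and large $\kappa$.

## Appendix: Proofs

Two elementary facts are used repeatedly.

First, suppose that $F$ is even and nondecreasing on $[0,\infty)$, and that $\xi$ is symmetric and unimodal. Then $y\mapsto EF(y+\xi)$ has the same two properties (Anderson, 1955). Hence every $U_{c,\chi}(s,\cdot)$ is even and nondecreasing on $[0,\infty)$. It is also $2\sqrt c$-Lipschitz, with values in $[0,c]$.

Second, the function $\psi=-f'/(2f)$ is odd and Lipschitz. Integrating the inequality $f(y+t)\ge f(y)e^{-2t\psi(y)-Ct^2}$ over $y$ shows that $\psi(e)$ is sub-Gaussian. Since $f''=(4\psi^2-2\psi')f$, the functions $f'$, $f''$ and $f''^2/f$ are integrable.

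### Proof of Lemma 2.1

(i) The norm bound is the standard one for matrices with independent sub-Gaussian entries. Let $\beta=(b,u)$ be a unit vector with intercept $b$. If $|u|$ is below a small constant $\varepsilon_0$, then
$$\sqrt{T(X\beta)}\ge|b|\sqrt h-\varepsilon_0\sqrt{C_0n}\ge\sqrt h/4 .$$
Otherwise $w^\top\beta$ has density at most $\sqrt2C_1/\varepsilon_0$ (Rudelson and Vershynin, 2015, Theorem 1.2). Therefore $P(T(X\beta)\le\varepsilon^2n)\le2^n(C\varepsilon)^h$. These $\beta$ have an $\varepsilon/(2\sqrt{C_0})$-net of size at most $(C/\varepsilon)^p$. Since $\kappa<\alpha$, the union bound tends to zero for small $\varepsilon$, and the Lipschitz property completes the proof.

(ii) For large $K$, w.h.p. at most $(1-\alpha)n/3$ entries of $\boldsymbol\xi$ exceed $\sqrt K/2$ in modulus. At most $16C_0R^2n/K$ entries of $X\beta$ do so. This proves the claim. One value of $K$ serves for any tight family of laws of $\xi$.

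(iii) Almost surely any $p$ rows of $X$ are linearly independent, so each $h$-subset $I$ has a unique least squares fit. Its residual sum of squares is a quadratic form in $\mathbf e$, in which $e_i^2$ has a positive coefficient exactly when $i\in I$. These forms are distinct, so their values are distinct almost surely. Finally, $\sqrt{c_0n}\,|\Delta|\le2\sqrt{T(\mathbf e)}\le C\sqrt n$ w.h.p. $\square$

### An auxiliary result

Let $\phi(\xi,y)$ be bounded, with bounded $y$-derivatives of each order. Let $\zeta$ be the distribution function of a finitely supported law on $[0,1)$. Solve
$$\Phi_q+\tfrac12(\Phi_{yy}+\zeta(q)\Phi_y^2)=0,\qquad\Phi(1,\cdot)=\phi(\xi,\cdot),$$
and put
$$V(\zeta)=E\Phi(0,0),\qquad\hat\zeta(q)=\int_q^1\zeta,\qquad S(\zeta)=\frac12\int_0^1\Big(\frac1{\hat\zeta(q)}-\frac1{1-q}\Big)dq .$$
Let $\nu_N$ be the uniform law on the unit sphere of $\mathbb R^N$, and let the $g_i$ be independent $N(0,I_N)$ vectors.

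**Proposition A** If $n/N\to t_0\in(0,\infty)$, then in probability
$$\frac1N\log\int\exp\sum_{i\le n}\phi(\xi_i,g_i^\top u)\,d\nu_N(u)\to\inf_\zeta\{t_0V(\zeta)+S(\zeta)\}.$$

Formulas of this type were predicted in physics (Györgyi and Reimann, 2000). The limit for a nonrandom potential is due to OpenAI (2026). A proof is included because the random marks $\xi_i$ are needed here. Its upper bound uses the contact point method of Mourrat (2021), and its lower bound uses the cavity scheme of Aizenman, Sims and Starr (2003).

The following known facts are used; see Panchenko (2013, Chapters 2 and 3). Brackets $\langle\cdot\rangle$ denote averages over independent draws $u^1,u^2,\dots$ from a random measure on a unit sphere, and $R_{ll'}=u^l\cdot u^{l'}$.

**(F1)** Let $0=\zeta_0<\dots<\zeta_{k+1}=1$. The Ruelle cascade with these parameters is a random probability vector $(v_a)$ on the leaves $a\in\mathbb N^k$ of a tree. Attach i.i.d. variables $g_b$ to the vertices, and let $a|l$ be the ancestor of $a$ at depth $l$. For a function $F_k(g_0,\dots,g_k)$, put $F_{l-1}=\zeta_l^{-1}\log E_{g_l}e^{\zeta_lF_l}$, assumed finite. Then
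$$\log\sum_av_ae^{F_k(g_{a|0},\dots,g_{a|k})}-F_0(g_\emptyset)$$
has mean zero, and its variance is bounded in terms of $(\zeta_l)$ alone. (It is the difference of the logarithms of two equally distributed positive stable variables.) For two leaves drawn from the weights tilted by $e^{F_k}$, the depth $a\wedge a'$ of their last common ancestor equals $l$ with averaged probability $\zeta_{l+1}-\zeta_l$.

**(F2)** The asymptotic Ghirlanda–Guerra (GG) identities state that
$$mE\langle FR_{1,m+1}^j\rangle-E\langle F\rangle E\langle R_{12}^j\rangle-\sum_{l=2}^mE\langle FR_{1l}^j\rangle\to0$$
for all $m,j$ and all bounded functions $F$ of the overlaps of $m$ draws. Suppose that they hold and that the law of $R_{12}$ converges to $\zeta^*$. Then $\zeta^*$ is carried by $[0,1]$. Moreover, the off-diagonal overlap array has the same limit law as the arrays of any cascades whose overlap laws converge to $\zeta^*$.

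**(F3)** Let the $H_j$ be independent centered Gaussian fields with covariances $(u\cdot u')^j$. Add
$$H_x=\mathfrak s\sum_{j\ge1}2^{-j}x_jH_j,\qquad x\in[0,3]^{\mathbb N},\quad\mathfrak s\to\infty,$$
to the exponent of a Gibbs measure. The GG identities hold if, for every $j$, $x_j\to1$ and $E\langle|H_j-E\langle H_j\rangle|\rangle=o(\mathfrak s)$. Suppose instead that the $x_j$ are independent and uniform on $[1,2]$, and that the log partition function has standard deviation $o(\mathfrak s^2)$ uniformly in $x$. Then the absolute errors in the GG identities tend to zero on average over $x$.

**Proof of Proposition A.** By bounded differences it suffices to treat expectations, and $n$ may be replaced by a Poisson variable of mean $t_0N$. Take $\mathfrak s=N^{2/5}$. Adding $H_x$ changes the expected log partition function by $O(\mathfrak s^2)=o(N)$.

*Step 1: two properties of $V$.* Along $\zeta_\theta=(1-\theta)\zeta+\theta\zeta'$, Itô's formula gives
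$$\frac{d}{d\theta}V(\zeta_\theta)=\frac12\int_0^1(\zeta'-\zeta)(q)\,E\Phi_y(q,Y_q)^2\,dq,\qquad dY=\zeta_\theta\Phi_y\,dq+dW,\quad Y_0=0,$$
where $W$ is a Brownian motion. The process $\Phi_y(q,Y_q)$ is a bounded martingale, so its second moment is nondecreasing. Integration by parts yields
$$V(\zeta')-V(\zeta)\le C\sup_q(\hat\zeta'-\hat\zeta)_+(q).\tag{4}$$
Thus $V$ extends continuously to all laws on $[0,1]$, and (4) persists.

In the situation of (F2), for new independent pairs $(\xi_i,g_i)$ and fixed $m$,
$$E\log\Big\langle\exp\sum_{i\le m}\phi(\xi_i,g_i^\top u)\Big\rangle\to mV(\zeta^*).\tag{5}$$
Indeed, polynomial approximation of the logarithm shows that the left side is continuous in the law of the overlap array. For a cascade it equals $mV$, by (F1).

*Step 2: an enriched model.* Fix $\zeta$, with atoms $q_0<\dots<q_k<1$ of masses $\zeta_{l+1}-\zeta_l$. Put $Q_l=\sum_{j\ge l}(\zeta_{j+1}-\zeta_j)q_j$. Attach $N(0,I_N)$ vectors to the vertices of the tree. For $\lambda\in[0,\infty)^{k+1}$ and $\Pi\sim\text{Poisson}(tN)$, let
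$$\mathcal Z=\sum_av_a\int\exp\Big\{\sum_{i\le\Pi}\phi(\xi_i,g_i^\top u)+\sum_{l=0}^k\sqrt{N\lambda_l}\,g_{a|l}^\top u+H_x(u)\Big\}d\nu_N,$$
and let $A_N(t,\lambda,x)=N^{-1}E\log\mathcal Z$. For bounded $t$ and $\lambda$, we have $\operatorname{Var}\log\mathcal Z\le CN$. This follows from (F1), bounded differences and the Gaussian Poincaré inequality.

We claim that
$$A_N(0,\lambda,0)\le S(\zeta)+\tfrac12\sum_l\lambda_l(1-Q_l)+o(1)(1+|\lambda|).\tag{6}$$
Put $\ell(b)=b-1-\log b$. For $b\ge1$, Stirling's formula gives $P(\chi_N^2\ge Nb)\ge e^{-N\ell(b)/2}/(Cb\sqrt N)$. Spherical means of $e^{y^\top u}$ increase with the radius. Comparison with the law $N(0,I_N/b)$ therefore gives
$$\log\int e^{\sqrt Ny^\top u}d\nu_N\le\frac{|y|^2}{2b}+\frac N2\ell(b)+\log(Cb\sqrt N).$$
Let $D_l=\hat\zeta(q_l)$, $b_0=1/D_0$ and $b_l=b_{l-1}+\zeta_l\lambda_l$, and take $b=b_k$. Up to the error term in (6), the recursion (F1) bounds $2A_N(0,\lambda,0)$ by
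$$\lambda_0/b_0+\sum_{l\ge1}\zeta_l^{-1}\log(b_l/b_{l-1})+\ell(b_k).$$
We have $1-Q_0=D_0$, and $1-Q_l=D_l+\zeta_lq_l=D_{l-1}+\zeta_lq_{l-1}$ for $l\ge1$. Also
$$2S(\zeta)=q_0/D_0+\sum_{l\ge1}\zeta_l^{-1}\log(D_{l-1}/D_l)+\log D_k .$$
After telescoping, the bound equals
$$2S(\zeta)+\sum_l\lambda_l(1-Q_l)+\sum_{l=1}^k(\zeta_{l+1}^{-1}-\zeta_l^{-1})\,\ell(b_lD_l).$$
The last sum is nonpositive, which proves (6).

*Step 3: upper bound.* Fix $\varepsilon>0$ and maximize
$$A_N(t,\lambda,x)-\tfrac12\sum_l\lambda_l(1-Q_l)-t(V(\zeta)+\varepsilon)-\sum_j2^{-j}(x_j-1)^2$$
over $t\in[0,t_0]$, $\lambda\ge0$ and $x$. Apply (6) with the larger atoms $(1+q_l)/2$. It shows that the maximum is attained, with $\lambda$ bounded uniformly in $N$. At the maximum, $x_j\to1$ for each $j$.

As a function of $x_j$, the convex function $NA_N$ is touched from above at this point by a parabola with second derivative at most $2N$. This gives
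$$\mathfrak s^2E\langle(H_j-\langle H_j\rangle)^2\rangle\le C_jN .$$
Next bound the derivative of the convex function $\log\mathcal Z$ by difference quotients of step $N^{-1/4}$. The parabola and the variance bound give
$$\mathfrak s\,E|\langle H_j\rangle-E\langle H_j\rangle|\le C_jN^{3/4}.$$
By (F3), the GG identities hold at the maximizers.

Suppose that the maximizer has $t>0$ along a subsequence, on which the law of $R_{12}$ converges to $\zeta^*$. Then
$$\partial_tA_N=E\log\langle e^{\phi(\xi,g^\top u)}\rangle\ge V(\zeta)+\varepsilon,$$
so $V(\zeta^*)\ge V(\zeta)+\varepsilon$ by (5). Gaussian integration by parts gives
$$\partial_{\lambda_l}A_N=\tfrac12\big(1-E\langle R_{12}1\{a\wedge a'\ge l\}\rangle\big).$$
Maximality thus gives $E\langle R_{12}1\{a\wedge a'\ge l\}\rangle\ge Q_l$. For $0\le q<q_k$, let $l$ be the least index with $q_l>q$. By (F1),
$$E\langle(R_{12}-q)_+\rangle\ge Q_l-q(1-\zeta_l)=\int(q'-q)_+\,d\zeta(q').$$
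This means $\hat\zeta^*\le\hat\zeta$. Then (4) gives $V(\zeta^*)\le V(\zeta)$, a contradiction.

Hence the maximum has $t=0$ for large $N$. Compare it with the value at $t=t_0$, $\lambda=0$, $x\equiv1$, and use (6). The upper limit in the proposition is then at most $t_0(V(\zeta)+\varepsilon)+S(\zeta)$.

*Step 4: lower bound.* Drop the cascade. Let $a(m,\tau)$ be the expected log partition function in dimension $m$ with Poisson$(\tau)$ terms, averaged over uniform $x_j\in[1,2]$. Keep $\mathfrak s=N^{2/5}$ and take $\delta N\le m\le N$. Brackets refer to the system $(m,\tau)$ with $\tau=t_0(m-1)$.

Restricting this system to an independent hyperplane $g'^\perp$ produces the system $(m-1,\tau)$. Take $g'=g+\sqrt\varepsilon g''$, with $g$ and $g''$ independent standard Gaussian vectors. Let $\varphi_\varepsilon$ be the $N(0,\varepsilon)$ density, and let $d_m\sim\sqrt{m/2\pi}$ be the density of $u_1$ at 0 under $\nu_m$. The mean of a positive continuous function $F$ over the equator is
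$$\bar F(g')=\frac{|g'|}{d_m}\lim_{\eta\to0}\int F(u)\varphi_\eta(g'^\top u)\,d\nu_m .$$
Fatou's lemma gives
$$E_{g''}[\bar F(g')/|g'|]\le d_m^{-1}\int F(u)\varphi_\varepsilon(g^\top u)\,d\nu_m .$$
By Jensen's inequality,
$$a(m,\tau)-a(m-1,\tau)\ge-E\log\langle e^{-(g^\top u)^2/2\varepsilon}\rangle-\tfrac12\log(1+1/\varepsilon)-o(1).$$

The limit (5) also holds for the potential $-y^2/2\varepsilon$. Indeed, replacing it by $\log(\eta+e^{-y^2/2\varepsilon})$ changes the functional by at most $E\log(1+\eta e^{Z^2/2\varepsilon})$, by Jensen's inequality. This bound is uniform and tends to zero with $\eta$. For the quadratic potential, $\Phi$ is quadratic in $y$ and $V(\zeta)=-\frac12\int_0^1(\varepsilon+\hat\zeta)^{-1}$.

Now add the increment $a(m,t_0m)-a(m,\tau)$, and use (F3) and (5). Uniformly in $m$,
$$a(m,t_0m)-a(m-1,t_0(m-1))\ge\inf_\zeta\{t_0V(\zeta)+S_\varepsilon(\zeta)\}-o(1),$$
where the infimum runs over all laws on $[0,1]$ and
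$$S_\varepsilon(\zeta)=\frac12\int_0^1\Big(\frac1{\varepsilon+\hat\zeta(q)}-\frac1{\varepsilon+1-q}\Big)dq .$$
Sum over $m$ and let $\delta\to0$. The continuous functions $S_\varepsilon$ increase to $S$ as $\varepsilon\downarrow0$, so the infima converge by compactness. Finally, rounding a law down to a fine grid in $[0,1)$ does not increase $S$, and it changes $V$ arbitrarily little. $\square$

### Proof of Lemma 2.2

The case $s=0$ is the law of large numbers for trimmed sums. Let $s>0$. For $B\ge2$ and real $c$, put
$$\rho_{c,B}(y)=-B^{-1}\log(e^{-By^2}+e^{-Bc}).$$
Then $0\le\rho_c-\rho_{c,B}\le B^{-1}\log2$ and $\rho_{c,B}''\le2$. For $c\ge0$, also $|\rho_{c,B}'|^2\le4(c+1/B)$. With $r=\boldsymbol\xi-\sqrt s\,\Gamma u$, define
$$F_n(c)=-\frac1{nB}\log\sum_{I\subset\{1,\dots,n\}}\int\exp\Big\{-B\sum_{i\in I}r_i^2-Bc(n-|I|)\Big\}d\nu_N .$$
Apply Proposition A with $\phi=-B\rho_{c,B}(\xi-\sqrt sy)$, and substitute $\bar\chi(\tau)=Bs\,\hat\zeta(1-\tau/s)$. This gives
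$$F_n(c)\to F^B(c):=\sup_{\bar\chi}\Big\{E\bar U(s,\xi)-\frac\kappa2\int_0^s\Big(\frac1{\bar\chi}-\frac1{B\tau}\Big)d\tau\Big\}.$$
Here $\bar\chi$ is concave, nondecreasing, piecewise linear, and equal to $B\tau$ near 0. The function $\bar U$ solves the equation in (2) with coefficient $\bar\chi'$ and initial value $\rho_{c,B}$.

*Zero temperature.* For $c\ge0$ we claim that, as $B\to\infty$,
$$F^B(c)-(1-\alpha)c\to\sup_\chi\mathcal P_\xi(s;c,\chi).\tag{7}$$
Given $\chi$, take $\bar\chi=\min(B\tau,\chi)$. The two branches meet at a time $\tau_B$ with $B\tau_B\to\chi(0)$. By Laplace's method, uniformly in $y$,
$$\bar U(\tau_B,y)\to\min_{y'}\Big\{\rho_c(y')+\frac{(y-y')^2}{2\chi(0)}\Big\}=U(0,y).$$
The recursion is a contraction in the supremum norm, so $\bar U(s,\cdot)\to U(s,\cdot)$ uniformly. The integral in $F^B$ is at most $\int_0^s1/\chi$. This proves the lower bound in (7).

Conversely, given $\bar\chi$, take $\chi=\bar\chi+1/B$. Then $U\ge\bar U-2c/B$. Since $\bar\chi\le B\tau$,
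$$\int_0^s\frac1\chi\le\int_0^s\Big(\frac1{\bar\chi}-\frac1{B\tau}\Big)+\frac{\log(1+B^2s)}B .$$
This proves the upper bound in (7).

*Lower bound for the minimum.* For $c\ge0$ we have $T(r)\ge\sum_i\rho_c(r_i)-(n-h)c$. The function $n^{-1}\sum_i\rho_c(r_i)$ is $C$-Lipschitz in $u$ w.h.p. Integrating over a cap of radius $1/B$ shows that its minimum is at least $F_n(c)-C\log B/B$. Now use (7).

*Upper bound for the minimum.* The function $F^B$ is concave, as a limit of concave functions. By (F1), each $V(\zeta)$ has the form $E\log(Y+e^{-Bc})$, with $Y\ge0$ not depending on $c$. So $F^B(c)+Bc^2$ is a supremum of convex functions. It follows that $F^B$ is differentiable.

Also $F^B(0)\ge-B^{-1}\log2$, and $F^B(c)\le E\rho_c(\xi-\sqrt sZ)$ by Jensen's inequality. The last expectation is at most $c$, and it is $o(c)$ as $c\to\infty$. Thus $F^B(c)-(1-\alpha)c$ has a maximizer $c_B\in[-C/B,C]$, and $(F^B)'(c_B)=1-\alpha$.

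By Chernoff's bound, the subsets with $||I|/n-\alpha|>\eta$ contribute a negligible part of the sum defining $F_n(c_B)$. So w.h.p. some pair $(u,I)$ with $||I|/n-\alpha|\le\eta$ satisfies
$$n^{-1}\sum_{i\in I}r_i^2\le F^B(c_B)-(1-\alpha)c_B+B^{-1}\log2+C\eta .$$
Lemma 2.1(ii) gives $T(r)\le\sum_{i\in I}r_i^2+K(h-|I|)_+$. Let $\eta\to0$. Then let $B\to\infty$ along a sequence on which $c_B$ converges. Since $F^B$ is 1-Lipschitz, (7) completes the proof. $\square$

### Proof of Lemma 2.3

(i) This follows from Lemma 2.2, the Lipschitz property of $\sqrt T$, and the bound $\|\Gamma\|\le2\sqrt n$, which holds w.h.p. The same bound shows that $\Psi_e(r^2)-4r^2$ is concave in $r$.

(ii) Since $U(s,\cdot)$ is smallest at 0, we have $\Psi_e(s)\ge\Psi_0(s)=s\Psi_0(1)$. Lemma 2.1(i) gives $\Psi_0(1)>0$, and $\Psi_e(0)=\omega>0$. So $\Psi_*>0$, and $\mathcal S$ is nonempty and compact.

Let $\mathbf e'$ be $\mathbf e$ with its trimmed entries set to zero. Choosing $u$ parallel to $\Gamma^\top\mathbf e'$ gives $\Psi_e(s)\le\omega-2\sqrt{\kappa s\omega}+4s$. Hence $0\notin\mathcal S$.

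(iii) For real $b$,
$$EU(s,e-b)-EU(s,e)=\int_0^\infty U_y(s,y)\int_0^{|b|}\{f(y-t)-f(y+t)\}\,dt\,dy\ge0.\tag{8}$$
This proves $\Psi_{e-\xi}\ge\Psi_e$.

Let $r^2\in\mathcal S$. The concavity noted in (i), together with minimality, gives
$$(r+\delta)^2\Psi_0(1)\le\Psi_e((r+\delta)^2)\le\Psi_*+8\delta^2 .$$
Taking $\delta>0$ small shows that $\Psi_0(r^2)<\Psi_*$. By compactness there is $\varepsilon>0$ such that $\Psi_e(s)-\Psi_0(s)\ge4\varepsilon$ whenever $\Psi_e(s)\le\Psi_*+\varepsilon$. For all other $s$ the claim holds with $c_1\le\varepsilon$.

For such an $s$, let $(c,\chi)$ be within $\varepsilon$ of optimal in (3). Then $EU(s,e)-U(s,0)\ge3\varepsilon$. The values of $c$ are uniformly bounded, because $EU(s,e)\le E\rho_c(e+\sqrt sZ)=o(c)$. For $0<y_1<y_2$,
$$EU(s,e)-U(s,0)\le2\sqrt c\,y_1+U(s,y_2)-U(s,y_1)+cP(|e|>y_2).$$
So there are fixed $y_1,y_2$ with $U(s,y_2)-U(s,y_1)\ge\varepsilon$. For $y\in[y_1,y_2]$, the inner integral in (8) is at least $\rho_1(b)/C$, because $f'<0$ on $(0,\infty)$. Average over $b=\xi$, and let $(c,\chi)$ run through a maximizing sequence. $\square$

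### Proof of Theorem 2.1

*Step 1: scaling $\chi$.* Put $U^\lambda=\lambda U_{c,\lambda\chi}$. Fix $\tau>0$ and let $a=\chi(\tau)$. For $\xi\in\{0,e\}$ and $0<\eta\le1/2$, we claim that
$$EU^{1+\eta}(\tau,\xi)+EU^{1-\eta}(\tau,\xi)\ge2EU^1(\tau,\xi)-32c(a+a^2)\eta^2,\tag{9}$$
$$\Big\|\frac{U^{1+\eta}(\tau,\cdot)-U^{1-\eta}(\tau,\cdot)}{2\eta}-\rho_c\Big\|_\infty\le2\sqrt{c\tau}+8ca.\tag{10}$$

As in the proof of (7), $U^\lambda$ is the uniform limit of the solutions $\bar U^\lambda$ with $\bar\chi(t)=\min(Bt,\chi(t))$ and initial value $\lambda\rho$, where $\rho=\rho_{c,B}$. Put
$$u(r,y)=\bar U^\lambda(\tau-r,y),\qquad\gamma(r)=\bar\chi'(\tau-r),\qquad A(r)=\int_r^\tau\gamma\le a .$$
Following Auffinger and Chen (2015), let $dY=-\gamma u_y\,dr+dW$ with $Y_0=\xi$. Write $E_r$ for conditional expectation at time $r$. Differentiating the equation for $u$ and applying Itô's formula gives
$$E_r\rho(Y_\tau)=u_\lambda(r,Y_r),\qquad d(E_rY_\tau)=(1-Au_{yy})\,dW,$$
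$$Eu_{\lambda\lambda}(0,\xi)=-E\int_0^\tau\gamma u_{y\lambda}^2,\qquad E\int_0^\tau\gamma u_{yy}^2=\lambda E\rho''(Y_\tau)-Eu_{yy}(0,\xi)\le2\lambda .$$
The last inequality holds because $y\mapsto Eu(0,y+\xi)$ is smallest at 0.

Let $L$ be the Lipschitz constant of $\rho$. Comparing the conditional variances of $\rho(Y_\tau)$ and $Y_\tau$ gives, for every $r$,
$$E\int_r^\tau u_{y\lambda}^2\le L^2E\int_r^\tau(1-Au_{yy})^2 .$$
Since $\gamma$ is nonnegative and nondecreasing, it follows that
$$-Eu_{\lambda\lambda}(0,\xi)\le L^2E\int_0^\tau\gamma(1-Au_{yy})^2\le L^2(2a+4\lambda a^2).$$
Letting $B\to\infty$ proves (9). For a deterministic start $y$ we have $E|Y_\tau-y|\le\sqrt\tau+\lambda La$, and the formula for $u_\lambda$ then proves (10).

*Step 2: part (i).* By scaling, take $e=Z$. Making $\chi$ constant after time $s$ can only increase $U(s+1,0)$, and it turns this value into $EU(s,e)$. Rescale time and $c$ by $s+1$, and space by $\sqrt{s+1}$. With $t=s/(s+1)$, we obtain
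$$\Psi_e(s)=\frac{\mathcal E(t)}{1-t},\qquad\mathcal E(t)=\sup_{c,\chi}\Big\{U_{c,\chi}(1,0)-(1-\alpha)c-\frac\kappa2\int_0^t\frac1\chi\Big\}.$$
The expression in braces is convex in $t$. Hence $\{t:\mathcal E(t)=\Psi_*(1-t)\}$ is an interval. Suppose that it contains $[t-\delta,t+\delta]$ with $\delta>0$.

Take a maximizing sequence $(c_j,\chi_j)$ at $t$, with $\chi_j$ equal to a constant $a_j$ after time $t$. The $c_j$ are bounded, because $U(1,0)\le1$. Using these pairs at $t+\delta$ gives $\kappa/(2a_j)\ge\Psi_*-o(1)$, so the $a_j$ are bounded too.

Now use $(c_j,(1\pm\eta)\chi_j)$ at $t\pm\delta$. By (9) and the concavity of $t\mapsto\int_0^t1/\chi_j$,
$$(1+\eta)\mathcal E(t+\delta)+(1-\eta)\mathcal E(t-\delta)\ge2\mathcal E(t)-C\eta^2 .$$
The left side equals $2\mathcal E(t)-2\Psi_*\eta\delta$. This is a contradiction for small $\eta$.

*Step 3: part (ii).* In Steps 3 and 4, constants do not depend on $\kappa$. Put
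$$\Omega(s)=\sup_c\{E\rho_c(e+\sqrt sZ)-(1-\alpha)c\}.$$
Since $f''$ is integrable, uniformly for bounded $c$,
$$E\rho_c(e+\sqrt sZ)=E\rho_c(e)+\frac s2\int\rho_cf''+o(s),\qquad\frac12\int\rho_{q_\alpha^2}f''=\Lambda>0.\tag{11}$$
By Anderson's inequality, $\Omega$ is nondecreasing and $\Omega(s)\ge s/C$. Together with (11), this gives $\Omega(s)\ge\omega+s/C$ for all $s$.

Constant functions $\chi$ give $\Psi_e(s)\ge(\sqrt{\Omega(s)}-\sqrt{\kappa s})_+^2$. Since $\Psi_*\le\omega$, it follows that $\mathcal S\subset[0,C\kappa]$ for small $\kappa$. It also follows that, uniformly for $s=O(\kappa)$,
$$\Psi_e(s)\ge\omega+\Lambda s-2\sqrt{\omega\kappa s}-o(\kappa).\tag{12}$$

For the reverse bound, let $a=\chi(s)$. In each step of the recursion, shift the Gaussian variable and apply Jensen's inequality. Divide the total shift $y'-y$ in proportion to $\chi(0)$ and the increments of $\chi$. This gives, for every $y'$,
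$$U(s,y)\le E\rho_c(y'+\sqrt sZ)+(y-y')^2/(2a).\tag{13}$$
In particular,
$$\mathcal P_e(s;c,\chi)\le E\min\{e^2/(1+2a),c\}-(1-\alpha)c+s\le\omega/(1+2a)+s .$$
By (12), a pair within $\kappa^2$ of optimal must therefore have $a=O(\kappa)$ and $c=q_\alpha^2+o(1)$.

For such a pair, take $y'=y-2ay1\{y^2\le c\}$ in (13). Dominated convergence and (11) give
$$\mathcal P_e(s;c,\chi)\le\omega+\Lambda s-2a\omega-\frac{\kappa s}{2a}+o(\kappa)\le\omega+\Lambda s-2\sqrt{\omega\kappa s}+o(\kappa).$$
Thus $(\Psi_e(\kappa v)-\omega)/\kappa\to\Lambda v-2\sqrt{\omega v}$ locally uniformly. The limit has the unique minimizer $v_0$.

*Step 4: part (iii).* Suppose that $s\pm\delta\in\mathcal S$ with $\delta>0$. Then $s$ and $\delta$ are $O(\kappa)$. Let $(c,\chi)$ run through a maximizing sequence at $s$, with $\chi$ constant after time $s$. For $\lambda\in[1/2,2]$,
$$EU^\lambda(s\pm\delta,e)\ge\int\Big(f\pm\frac\delta2f''\Big)U^\lambda(s,\cdot)-C\delta^2.\tag{14}$$
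For the plus sign, use $U^\lambda(s+\delta)=\varphi_\delta*U^\lambda(s)$ and $\|\varphi_\delta*f-f-\delta f''/2\|_1\le C\delta^2$.

For the minus sign, put $f_-=(f-\delta f''/2)_+$. Since $f''^2/f$ is integrable, $f_-$ is within $C\delta^2$ of $f-\delta f''/2$ in $L^1$. Hence $\|\varphi_\delta*f_--f\|_1\le C\delta^2$. Integrating the inequality $\varphi_\delta*U^\lambda(s-\delta)\ge U^\lambda(s)$ against $f_-$ proves (14).

Use $(c,(1\pm\eta)\chi)$ at $s\pm\delta$, multiply by $1\pm\eta$, and add. By (9)–(11), (14) and Step 3, for small $\kappa$,
$$2\Psi_*\ge2\Psi_e(s)-C\kappa\eta^2-C\delta^2+\Lambda\delta\eta .$$
With $\eta=\delta/\sqrt\kappa$, the right side exceeds $2\Psi_*$ for small $\kappa$. This is a contradiction. $\square$

### Proof of Lemma 3.1

The first step is Lindeberg's method for optimal values (Chatterjee, 2006; Montanari and Saeed, 2022). Keeping finitely many non-Gaussian columns has a parallel in Ali et al. (2026).

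Let $X'$ be a block of slope columns, let $r\in\mathbb R^n$ be fixed, and let $\mathcal A$ be a nonempty compact subset of $\{|u|\le R,\ \|u\|_\infty\le\delta\}$. Given $K$, $R$ and $\varepsilon$, we claim that for small $\delta$, uniformly in $r$ and $\mathcal A$,
$$\big|E\min_{\mathcal A}T_K(r-X'u)-E\min_{\mathcal A}T_K(r-\Gamma u)\big|\le\varepsilon n.\tag{15}$$
Replace $\mathcal A$ by an $\eta$-net $\mathcal N\subset\mathcal A$, at a cost of $C\eta n$. Then replace the minimum by
$$F=-B^{-1}\log\sum_{u\in\mathcal N}\sum_{|I|=h}\exp\Big\{-B\sum_{i\in I}\rho_{K,B}((r-X'u)_i)\Big\},$$
at a cost of $C_\eta n/B$.

Let $\langle\cdot\rangle_i$ be the Gibbs average over $(u,I)$ with the factor of row $i$ removed. That factor is bounded above and below, and it has bounded derivatives. So the third derivative of $F$ in the entry $(i,j)$ is at most $C_B\langle|u_j|^3\rangle_i$ in modulus. Also $\sum_j|u_j|^3\le\delta R^2$. Replacing the entries by Gaussian ones, row by row, therefore changes $EF$ by at most $C_Bn\delta R^2$. Choosing $\eta$, $B$ and $\delta$ in this order proves (15).

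By McDiarmid's inequality over the rows, each minimum used below is within $\varepsilon n$ of its mean, except with exponentially small probability.

(i) For the design $\Gamma$, a minimizer on the sphere $|u|^2=s$ can be taken uniformly distributed. It then satisfies $\|u\|_\infty\le\delta$ w.h.p. Apply Lemma 2.2, (15) and Lemma 2.1(ii).

(ii) Take $k\ge R^2/\delta^2$, so that $\|\beta_{J^c}\|_\infty\le\delta$. The laws of the variables $\vartheta=w_J^\top\beta_J$ are uniformly sub-Gaussian. They are therefore relatively compact in the Wasserstein metric $W_2$. For large $K$, Lemma 2.2 gives
$$n^{-1}E\min_{|u|^2=s}T_K(\boldsymbol\xi-\boldsymbol\vartheta-\Gamma u)\to\Psi_{\xi-\vartheta}(s).$$
Both sides are uniformly Lipschitz in $(\operatorname{law}(\vartheta),\sqrt s)$. So the convergence is uniform over these laws and over $s\le R^2$.

Fix $J$, $\beta_J$ and $s$, and apply (15) conditionally on $r=\boldsymbol\xi-X_J\beta_J$. This gives the required bound, with $C\varepsilon$ in place of $\varepsilon$, for all $\beta_{J^c}$ with $|\beta_{J^c}|^2=s$ and $\|\beta_{J^c}\|_\infty\le\delta$. The failure probability is exponentially small. Take a union bound over the at most $n^k$ sets $J$ and over a fixed fine net of pairs $(\beta_J,s)$. Rounding $s$ downward preserves the bound on $\|\beta_{J^c}\|_\infty$. Lipschitz continuity and $T\ge T_K$ finish the proof. $\square$

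### Proof of Theorem 3.1

Apply Lemma 3.1 with $\xi=e$. Together with Lemma 2.3(iii), it gives the first limit. It also shows that, w.h.p., $\beta=\Delta$ satisfies
$$\Psi_e(|\beta_{J^c}|^2)\le\Psi_*+2\varepsilon,\qquad c_1E\rho_1(w_J^\top\beta_J)\le2\varepsilon .$$
For $|\beta|\le R$, the Paley–Zygmund inequality gives $E\rho_1(w_J^\top\beta_J)\ge|\beta_J|^2/C$, with $C$ independent of $k$. Hence $\|\Delta\|_\infty^2\le|\Delta_J|^2\le C\varepsilon$. Letting $\varepsilon\to0$ proves the other two limits. $\square$

### Proof of Lemma 3.2

Replace the rows of $X_J$ by those of $\Gamma$, one at a time. At step $i$, condition on everything except $e_i$ and the row $x\in\mathbb R^k$ being replaced. Put $b_0=0$. The values of $G$ that occur have the form $G_l(e_i-x^\top b_l)$, $0\le l\le m$, where each $G_l$ is a function of one variable with property (P). By mollification we may assume that the $G_l$ are smooth, with $|G_l'|\le2\sqrt K$ and $G_l''\le2$.

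Regard $\Phi$ as a function of these $m+1$ values, and put
$$F(x)=\int f(y)\,\Phi\big(G_0(y),G_1(y-x^\top b_1),\dots,G_m(y-x^\top b_m)\big)\,dy .$$
Let $\|\Phi\|_*$ bound the derivatives of $\Phi$ of orders 1 to 3 on the product of the ranges of the $G_l$. Each third derivative of $F$ is a linear combination, with coefficients $O(\max_l|b_l|^3)$, of integrals of the forms
$$\int f\,\Phi_{ll'l''}G_l'G_{l'}'G_{l''}',\qquad\int f\,\Phi_{ll'}G_l''G_{l'}',\qquad\int f\,\Phi_lG_l''' .$$
Integration by parts turns the last one into
$$-\int\Big(f'\Phi_l+f\sum_{l'}\Phi_{ll'}G_{l'}'\Big)G_l'' .$$
Now $|G_l''|\le4-G_l''$. For $g=f$ or $g=|f'|$, and for any translate of $G_l$, a further integration by parts gives
$$\int g\,|G_l''|\le4\|g\|_1+2\sqrt K\|g'\|_1\le C .$$
So the third derivatives of $F$ are bounded by $C\|\Phi\|_*\max_l|b_l|^3$.

The two rows have equal means, equal covariances and bounded third moments. Taylor's formula, summed over $i$, proves (i).

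For (ii), take $\Phi=e^{-\theta(G_1-G_0)}$. The oscillation bound in (P) gives $\|\Phi\|_*\le\theta e^{2K}\inf_xF(x)$. Each replacement therefore changes the expectation by a factor of at most $1+C\theta|b|^3$. $\square$

### Proof of Lemma 3.3

Let $W$ be an $n$-dimensional Brownian motion independent of the data. Solve, coordinatewise,
$$dY_t=-\psi(Y_t)\,dt+dW_t,\qquad Y_0=\mathbf e .$$
This diffusion is stationary and reversible. Write $\boldsymbol\psi=(\psi(e_i))_{i\le n}$.

*Step 1: the profile increases in the direction $\boldsymbol\psi$.* Each coordinate of
$$Y_\eta+\eta\psi(Y_\eta)-(\mathbf e+W_\eta)=\int_0^\eta\{\psi(Y_\eta)-\psi(Y_t)\}\,dt$$
has $L^2$ norm $O(\eta^{3/2})$. So the law of $\xi=e+\eta\psi(e)$ can be coupled with that of $e+\sqrt\eta Z$ within this distance.

For every independent $\vartheta$ and $\eta\le1$, Anderson's inequality gives $E\rho_1(\vartheta-\sqrt\eta Z)\ge\eta/C$. By parts (i) and (iii) of Lemma 2.3, there is $c_2>0$ such that, for all small $\eta$,
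$$\Psi_{\xi-\vartheta}(s)\ge\Psi_*+4c_2\eta\quad\text{for all }\vartheta\text{ and }s .$$
Put $C_2=E\psi(e)^2+1$, and fix such an $\eta\le c_2/C_2$. Choose $K$ so that Lemma 2.1(ii) holds for both $e$ and $\xi$.

Let $G=G_J$, where $|J|$ is bounded. By Lemma 3.1(ii),
$$G(\mathbf e+\eta\boldsymbol\psi)\ge n(\Psi_*+4c_2\eta-o_P(1)).$$
By Theorem 3.1, setting the coordinates $\Delta_J$ to zero gives $G(\mathbf e)\le n(\Psi_*+o_P(1))$. Both bounds are uniform in $J$. Neither is affected by the random row signs, since $\psi$ is odd.

Because $0\le G\le Kn$, the same bounds hold for the means. McDiarmid's and Bernstein's inequalities then show that the event
$$\mathcal G=\big\{|\boldsymbol\psi|^2\le C_2n,\quad G(\mathbf e+\eta\boldsymbol\psi)-G(\mathbf e)-\eta^2|\boldsymbol\psi|^2\ge2c_2\eta n\big\}$$
has probability at least $1-Ce^{-n/C}$.

For any $r$, the function $t\mapsto G(r+t\boldsymbol\psi)-t^2|\boldsymbol\psi|^2$ is concave. Compare it with its chord over $[0,\eta]$, and use the Lipschitz bound in (P). On $\mathcal G$ this gives
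$$G(r+t\boldsymbol\psi)-G(r)\ge t\,(2c_2n-C\|r-\mathbf e\|_1),\qquad0\le t\le\eta,\ r\in\mathbb R^n.\tag{16}$$

*Step 2: a Gaussian column.* Take $J=\{j\}$ and $t=b^2$. Then $\widetilde D(b)$ has the law of $G(\mathbf e+W_t)-G(\mathbf e)$.

We use the forward–backward decomposition of Lyons and Zheng (1988). For smooth $G$, apply Itô's formula to $Y$ and to its time reversal, and subtract. The drift terms cancel. So $G(Y_t)-G(Y_0)$ is half the difference of two martingale values, each with bracket at most $4Knt$. The Cauchy–Schwarz inequality and mollification give
$$Ee^{\lambda(G(Y_t)-G(Y_0))}\le e^{2K\lambda^2nt},\qquad\lambda\in\mathbb R.\tag{17}$$

Put $W_i^*=\sup_{r\le t}|W_{r,i}|$. Gronwall's inequality gives $\sup_{r\le t}|Y_{r,i}-e_i|\le C(t|\psi(e_i)|+W_i^*)$. Also $\mathbf e+W_t=Y_t+\int_0^t\psi(Y_r)\,dr$. By (16), on $\mathcal G$,
$$G(\mathbf e+W_t)-G(Y_t)\ge2c_2nt-Cnt^2-Ct\sum_iW_i^* .$$
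Off $\mathcal G$, use the bound $|G(\mathbf e+W_t)-G(\mathbf e)|\le C\|W_t\|_1$ and the independence of $W$ and $\mathcal G$. With (17) and the Cauchy–Schwarz inequality, we get, for $\theta\le1$ and $t\le\eta$,
$$Ee^{-\theta\widetilde D(b)}\le\exp\{-\theta nt(2c_2-C\theta-C\sqrt t)\}+C\exp\{-n/C+Cn\sqrt t\}.$$
Fix a small $\theta$ and apply Lemma 3.2(ii). For some $\delta_0>0$,
$$Ee^{-\theta D(b)}\le Ce^{-c_2\theta nb^2},\qquad|b|\le\delta_0.\tag{18}$$

*Step 3: peeling.* Let $\mathcal H_n$ be the event on which:

- $\|X\|^2\le C_0n$;
- $\frac12\min\mathcal S\le|\Delta|^2\le R^2$ and $\|\Delta\|_\infty\le\delta_0/2$;
- $T_K(\mathbf e-X\beta)=T(\mathbf e-X\beta)$ for all $|\beta|\le2R$.

Its probability tends to one. On $\mathcal H_n$, we have $D(\Delta_j)\le0$, and $D(b)-C_0n(b-\Delta_j)^2$ is concave in $b$.

Let $x\ge1$, and choose $\varepsilon\in(0,1)$ with $C_0\varepsilon^2\le c_2/2$. Consider the grid $\pm(1+\varepsilon)^mx/\sqrt n$, $m\ge0$. If $\sqrt n|\Delta_j|>x$, concavity shows that one of the two grid points $b$ adjacent to $\Delta_j$ satisfies $D(b)\le c_2nb^2/2$. This point has $|b|\le\delta_0$. By (18), the probability in the lemma is at most
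$$C\sum_{m\ge0}\exp\{-c_2\theta(1+\varepsilon)^{2m}x^2/2\}\le Ce^{-x^2/C}.$$
The case $x<1$ follows by enlarging $C$. $\square$

### Proof of Lemma 3.4

All bounds above are uniform in $J$, so a random $J$ can be handled by conditioning. For $t\in\mathbb R^k$, put $L_n(t)=D(t/\sqrt n)$ and $\widetilde L_n(t)=\widetilde D(t/\sqrt n)$.

For fixed $t$, the variable $\widetilde L_n(t)$ is tight. This follows from (17), since $\|\int_0^{|t|^2/n}\psi(Y_r)\,dr\|_1$ has bounded mean. By Lemma 3.2(i), smooth functions of finitely many values of $L_n$ and of $\widetilde L_n$ have expectations that differ by $O(n^{-1/2})$.

W.h.p. both processes become concave when $C|t|^2$ is subtracted. Pointwise tightness therefore implies tightness for locally uniform convergence. Along a further subsequence,
$$(L_n,\sqrt n\Delta_J)\xrightarrow{d}(L,\hat t),\qquad\widetilde L_n\xrightarrow{d}L .$$
The law of $L$ is rotation invariant, because that of $\widetilde L_n$ is. On $\mathcal H_n$, the vector $\sqrt n\Delta_J$ minimizes $L_n$ over $|t|\le R\sqrt n$. So $\hat t$ minimizes $L$.

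It remains to show that all minimizers of $L$ have the same direction almost surely. We use a Gaussian shift, in the spirit of Kim and Pollard (1990). Fix a unit vector $u$ and an integer $m\ge1$. Put
$$\mathcal A=\{|t|\le m,\ u^\top t\ge1/m\},\qquad\mathcal B=\{|t|\le m,\ u^\top t\le0\}.$$
Condition on $(\mathbf e,X_{J^c})\in\mathcal G$, and write $\Gamma=\Gamma^\perp+Z\boldsymbol\psi u^\top/|\boldsymbol\psi|$, with $Z$ standard normal and independent of $\Gamma^\perp$. Uniformly over $|t|\le m$ and $|Z|\le\log n$, we have $\|\Gamma t/\sqrt n\|_1=O_P(\sqrt n)$.

Consider $\widetilde L_n(t)$ as a function of $Z$ in this range. By (16), w.h.p. it decreases at rate at least $c_2/(m\sqrt{C_2})$ for every $t\in\mathcal A$, and it is nondecreasing for every $t\in\mathcal B$. Hence
$$\limsup_nP\big(|\min_{\mathcal A}\widetilde L_n-\min_{\mathcal B}\widetilde L_n|<\varepsilon\big)\le Cm\varepsilon .$$
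So, almost surely, $\min_{\mathcal A}L\ne\min_{\mathcal B}L$ for all $m$ and all $u$ in a countable dense set.

Suppose that $t\ne0$ and $t'$ both minimize $L$, and that $t'$ is not a positive multiple of $t$. Then some $u$ in the dense set has $u^\top t>0\ge u^\top t'$, which is a contradiction. Thus $\hat t/|\hat t|$ is almost surely a rotation equivariant function of $L$, and its law is rotation invariant. $\square$

### Proof of Theorem 3.2

The statement about $v_n$ follows from Theorem 3.1. In particular, $v_n$ is w.h.p. bounded away from zero and infinity.

(i) We prove the claim for any list $J$ of $k$ free indices. Take a subsequence along which $\sqrt{n/v_n}\,\Delta_J$ converges in law. Choose a list $J'$ of $m$ further slope indices uniformly at random. By Lemma 3.3, along a further subsequence,
$$(\sqrt n\Delta_{J\cup J'},v_n)\xrightarrow{d}(\hat t,\bar v).$$

Given the data, the mean of $n|\Delta_{J'}|^2/m$ is $v_n+o_P(1)$. Its variance is at most $m^{-1}$ times the average of the $n^2\Delta_j^4$ over the eligible indices. Lemma 3.3 therefore gives
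$$E(|\hat t_{J'}|^2/m-\bar v)^2\le C/m,\qquad E|\hat t_J|^2\le Ck .$$
Write
$$\frac{\hat t_J}{\sqrt{\bar v}}=\frac{\sqrt m\,\hat t_J}{|\hat t|}\cdot\frac{|\hat t|}{\sqrt{m\bar v}} .$$
As $m\to\infty$, the second factor tends to one in probability, and $P(\hat t=0)\to0$. By Lemma 3.4, given $\hat t\ne0$, the vector $\hat t/|\hat t|$ is uniform on the unit sphere of $\mathbb R^{k+m}$. So the first factor converges in law to $N(0,I_k)$. The law of the left side does not depend on $m$, so it equals $N(0,I_k)$.

(ii) In standardized coordinates the statistic is $\sum_ja_ju_j$, where $|a|=1$ and $u_j=\sqrt{n/v_n}\,\Delta_j$. Under (A3) all indices are free. Changing the sign of a slope column changes the sign of that coordinate of $\Delta$. Changing the sign of $\mathbf e$ changes all signs. Hence $(u_j)$ has the law of $(\sigma_ju_j)$, where the $\sigma_j$ are independent random signs.

Put $\tilde u_j=u_j1_{\mathcal H_n}$. By (i) and Lemma 3.3, every mixed moment of the $\tilde u_j$ of a fixed degree converges to the corresponding moment of independent standard normal variables $Z_j$. The convergence is uniform in the indices, because (i) holds for every sequence of indices.

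Expand $E(\sum_ja_j\sigma_j\tilde u_j)^{2l}$. Only monomials with even exponents remain. Their coefficients are nonnegative and sum to $E(\sum_ja_j\sigma_j)^{2l}\le C_l$. So this moment differs by $o(1)$ from $E(\sum_ja_jZ_j)^{2l}=EZ^{2l}$. The odd moments vanish, and the method of moments proves (ii).

(iii) This follows from Theorem 2.1 and Slutsky's lemma. $\square$

### Proof of Theorem 4.1

Use standardized coordinates with $|a|=1$. The enlarged model satisfies (A0)–(A3). Theorem 3.2(ii) and the Cramér–Wold device give
$$\sqrt{n/v_n}\,(a^\top\widetilde\beta,\widetilde\gamma)\xrightarrow{d}N(0,I_{m+1}),$$
where $v_n$ refers to the enlarged model. It remains to show that $a^\top Qa\to1$ in probability, where $Q=(n-p)(X^\top X)^{-1}$.

For $|J|=2$, block inversion gives $(Q_{JJ})^{-1}=X_J^\top\Pi X_J/(n-p)$. Here $\Pi$ is a projection of rank $n-p+2$, which is independent of $X_J$ after the row signs are randomized. By Chebyshev's inequality, $Q_{JJ}\to I_2$ in probability, uniformly in $J$.

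By Lemma 2.1(i), $\|Q\|\le C$ w.h.p. The matrix $\widetilde Q=(Q-I)1\{\|Q\|\le C\}$ is bounded, and its law is invariant under conjugation by diagonal sign matrices. Therefore
$$E(a^\top\widetilde Qa)^2\le3\max_{j,l}E\widetilde Q_{jl}^2\to0 .\qquad\square$$
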